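\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof that Recurrent Equilibrium Networks Approximate Contracting Systems on Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wang, Barbara, Revay and Manchester that recurrent equilibrium networks (RENs) approximate every contracting and Lipschitz discrete-time system, uniformly in time, over inputs with a given amplitude bound. We restart the system $k$ steps in the past and observe that the resulting states differ, for consecutive $k$, by the terms of a geometric series. No Lyapunov function or fading-memory theorem is needed, and the only approximation result quoted is that of Weierstrass. The proof does not use the Lipschitz hypothesis, covers the transient from any fixed initial state, and allows any non-polynomial activation with slope in $[0,1]$. It follows that, for a stabilizable and detectable linear plant, Youla-REN controllers approximate the response of any contracting closed loop, for a fixed initial controller state and given bounds on the disturbances and the initial plant state.
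\end{abstract}

\begin{IEEEkeywords}
Contraction, universal approximation, recurrent equilibrium networks, Youla parameterization
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{controller} class that is stable by construction is useful for learning only if it still contains good controllers. Wang, Barbara, Revay and Manchester \cite{wang} addressed this question for linear plants with partial observations. They combined a nonlinear Youla parameterization with the recurrent equilibrium network (REN) of \cite{ren}. Their central approximation result \cite[Prop.~2]{wang} says that RENs can approximate any contracting and Lipschitz Youla parameter on bounded inputs.

Their proof invokes two incremental Lyapunov functions, derives a fading-memory estimate from them, and then applies a theorem of Boyd and Chua \cite{boyd}. We replace these steps by one application of the definition of contraction.

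\subsection{Background}

\paragraph{The Youla Parameterization}
Stabilizing linear controllers correspond to stable systems placed between the innovation of an observer and the plant input \cite{youla,zhou}. The version for contracting nonlinear controllers is \cite[Prop.~1]{wang}. Nonlinear plants are treated in \cite{react}.

\paragraph{Approximating Stable Systems}
The usual route passes through an input-output property, either fading memory \cite{boyd} or approximately finite memory \cite{sandberg}. Recurrent networks are universal for fading-memory filters in discrete time \cite{esn} and in continuous time \cite{ctrnn}. To apply such a theorem to a state-space model, one must first establish the property, as is done in \cite{bainier} for continuous-time systems that are incrementally input-to-state stable.

The closest works to ours are those of Miller and Hardt \cite{miller} and Hanson and Raginsky \cite{hanson}. The former truncate the memory of a model that contracts at every step. The latter approximate incrementally stable systems by a delay line followed by a ReLU network, under additional hypotheses reviewed in Section~\ref{sec:compare}. We use the same truncation and the same delay line. A related telescoping argument for randomly driven systems appears in \cite{bishop}.

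\paragraph{Backward Iteration}
A composition of contractions converges geometrically when new maps are added on the inside. This is a classical device for Markov chains; see Diaconis and Freedman \cite{df}. Our key estimate is its deterministic form.

\subsection{Contributions}
The tools above are known, and our contribution is a shorter argument assembled from them.
\begin{enumerate}
\item We prove \cite[Prop.~2]{wang} from a single inequality, which both bounds the state and truncates the memory (Theorem~\ref{thm:main}). Inputs are bounded, as in \cite{wang}, but the target need not be Lipschitz.
\item We cover the transient from any fixed initial state by filling the delay line with a value outside the input range. The resulting REN has one hidden layer and an explicit stability certificate.
\item We derive the closed-loop consequence for bounded disturbances and initial states (Corollary~\ref{cor:loop}). For completeness we also reprove the Youla parameterization of \cite{wang}, making explicit a regularity condition that its global contraction claim requires (Proposition~\ref{prop:youla}).
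\end{enumerate}
The proof of Theorem~\ref{thm:main} is independent of Section~\ref{sec:youla}.

\section{Problem Setup}
Time runs over $t=0,1,\dots$, and $q_+$ stands for $q_{t+1}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for its supremum over time, and $\|\cdot\|_T$ for the $\ell^2$ norm over $0\le t\le T$. Consider a finite-dimensional system
\begin{equation}\label{eq:Q}
\Q:\qquad q_+=f(q,\tilde y),\quad \tilde u=g(q,\tilde y),
\end{equation}
with $f,g$ locally Lipschitz. Following \cite{wang,ren}, we call it
\begin{enumerate}
\item \emph{contracting} if there are $c\ge1$ and $\alpha\in(0,1)$ such that any two trajectories with a common input satisfy
\begin{equation}\label{eq:contr}
|q_t-q'_t|\le c\alpha^t|q_0-q'_0|\quad\text{for all }t;
\end{equation}
\item \emph{Lipschitz} if there is $\gamma$ such that any two trajectories with a common initial state satisfy $\|\tilde u-\tilde u'\|_T\le\gamma\|\tilde y-\tilde y'\|_T$ for all $T$.
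\end{enumerate}
The contraction Lyapunov function used in \cite{wang} implies \eqref{eq:contr}.

The plant is
\begin{equation}
x_+=Ax+Bu+d_x,\quad y=Cx+d_y,
\end{equation}
and gains $K,L$ are given for which $A-BK$ and $A-LC$ are Schur stable. A controller is a system
\begin{equation}\label{eq:K}
\K:\qquad \zeta_+=f_\K(\zeta,y),\quad u=g_\K(\zeta,y),
\end{equation}
with $f_\K,g_\K$ locally Lipschitz. The two definitions apply to the closed loop with input $d=(d_x,d_y)$, output $z=(x,u)$ and state $(x,\zeta)$.

\section{The Youla-REN Controller Architecture}
The controller of \cite{wang} feeds the innovation $\tilde y=y-C\hat x$ of an observer to a system $\Q$ of the form \eqref{eq:Q}:
\begin{equation}\label{eq:youla}
\hat x_+=A\hat x+Bu+L\tilde y,\quad u=-K\hat x+\Q(\tilde y).
\end{equation}

\subsection{The Parameterization}\label{sec:youla}
The following is \cite[Prop.~1]{wang}, with the regularity conditions spelled out. The construction is the standard one \cite{zhou,wang}.

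\begin{prop}\label{prop:youla}
Consider the controller \eqref{eq:youla}.
\begin{enumerate}
\item If $\Q$ is contracting and Lipschitz, the closed loop is Lipschitz and satisfies an estimate of the form \eqref{eq:contr} on each bounded set of initial states and $\ell^\infty$ disturbances. If also $f,g$ are globally Lipschitz, the closed loop is contracting.
\item Any controller \eqref{eq:K} with a contracting closed loop has the same input-output map as \eqref{eq:youla} for some contracting $\Q$. If that closed loop is Lipschitz, so is $\Q$.
\end{enumerate}
There are stable linear systems $\T_0,\T_1,\T_2$ such that
\begin{equation}\label{eq:affine}
z=z^0+\T_0d+\T_1\Q(\tilde y),\quad \tilde y=\tilde y^0+\T_2d,
\end{equation}
where the free responses $z^0,\tilde y^0$ are linear in $(x_0,\hat x_0)$, decay exponentially, and do not depend on $\Q$.
\end{prop}

\begin{proof}
With $\tilde x=x-\hat x$ and $\tilde u=\Q(\tilde y)$, the closed loop reads
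\begin{align*}
\tilde x_+&=(A-LC)\tilde x+d_x-Ld_y, & \tilde y&=C\tilde x+d_y,\\
\hat x_+&=(A-BK)\hat x+B\tilde u+L\tilde y, & z&=(\hat x+\tilde x,\ \tilde u-K\hat x).
\end{align*}
Thus $\Q$ sits in a cascade between two stable linear systems, and superposition gives \eqref{eq:affine}.

\emph{Claim 1.} The Lipschitz bound follows from \eqref{eq:affine}. For contraction, let $q$ be a trajectory of $\Q$ with input $\tilde y$, and let $\xi$ be any sequence of states. Then
\begin{multline}\label{eq:fan}
|q_t-\xi_t|\le c\alpha^t|q_0-\xi_0|\\
+\sum_{s<t}c\alpha^{t-1-s}|f(\xi_s,\tilde y_s)-\xi_{s+1}|.
\end{multline}
To see this, let $e_s$ be the state reached at time $t$ from $\xi_s$ at time $s$ under $\tilde y$. Apply \eqref{eq:contr} to each consecutive pair in $q_t,e_0,\dots,e_t=\xi_t$.

Take two closed-loop trajectories with the same $d$ and initial distance $\delta$. Say that a difference \emph{decays} if it is at most a constant times $\delta\rho^t$ for some $\rho<1$. The differences in $\tilde x$ and $\tilde y$ decay. If $f,g$ are globally Lipschitz, then \eqref{eq:fan} with $\xi=q'$ shows that the difference in $q$ decays, since a convolution of decaying exponentials decays exponentially. The differences in $\tilde u$ and $\hat x$ then decay in turn.

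For bounded initial states and disturbances, $\tilde y,\tilde y'$ are uniformly bounded, and so are $q,q'$ by \eqref{eq:fan} with $\xi=0$. Local Lipschitz constants then suffice in the same argument.

\emph{Claim 2.} Let $\Q_\K$ be a copy of the closed loop under $\K$, driven by the disturbance $(L\tilde y,\tilde y)$ and with output $[K\ \ I]z$:
\begin{align*}
\check x_+&=A\check x+Bg_\K(\zeta,C\check x+\tilde y)+L\tilde y,\\
\zeta_+&=f_\K(\zeta,C\check x+\tilde y),\\
\tilde u&=K\check x+g_\K(\zeta,C\check x+\tilde y).
\end{align*}
Static linear maps at the input and output preserve contraction and the Lipschitz property, so $\Q_\K$ inherits each from the closed loop. Insert it in \eqref{eq:youla} with $\check x_0=\hat x_0$. Whenever $\check x_t=\hat x_t$, we have $C\check x_t+\tilde y_t=y_t$, hence $u_t=g_\K(\zeta_t,y_t)$ and $\check x_{t+1}=\hat x_{t+1}$. By induction, \eqref{eq:youla} reproduces $\K$.
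\end{proof}

\begin{remark}
The last assertion of Claim 1 has a hypothesis that is not stated in \cite[Prop.~1]{wang}, and it cannot simply be dropped. The system $q_+=q/2+|\tilde y|^2$, $\tilde u=0$ is contracting and Lipschitz. Changing $\tilde x_0$ from $0$ to a vector $e$ with $Ce\ne0$ changes $q_1$ by $|Ce|^2+2(Ce)^\top d_{y,0}$, which is unbounded in $d$. The hypothesis holds for the RENs constructed below. It also holds if the Lipschitz bound is certified, for all pairs of states and inputs, by a quadratically bounded storage function of the kind used in \cite{wang}. A related condition is imposed in \cite[Thm.~4]{react}.
\end{remark}

\subsection{Approximation of $\Q$ by RENs}
A REN \cite{ren} is a system $\tilde\Q$ of the form
\begin{equation}\label{eq:ren}
\begin{aligned}
\chi_+&=A_\chi\chi+B_1w+B_2\tilde y+b_\chi,\\
w&=\sigma(C_1\chi+D_{11}w+D_{12}\tilde y+b_v),\\
\tilde u&=C_2\chi+D_{21}w+D_{22}\tilde y+b_y.
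\end{aligned}
\end{equation}
The activation $\sigma:\R\to\R$ acts entrywise. As in \cite{wang}, it is any fixed non-polynomial function with slope in $[0,1]$. The direct parameterization in \cite{ren} is designed to enforce the stability certificate
\begin{equation}\label{eq:lmi}
\begin{bmatrix}P&-C_1^\top\Lambda\\-\Lambda C_1&W\end{bmatrix}
-\begin{bmatrix}A_\chi^\top\\B_1^\top\end{bmatrix}P\begin{bmatrix}A_\chi&B_1\end{bmatrix}\succ0,
\end{equation}
where $P\succ0$, $\Lambda\succ0$ is diagonal, and $W=2\Lambda-\Lambda D_{11}-D_{11}^\top\Lambda$.

We need the classical density theorem for static networks \cite{leshno}. Its standard proof \cite{leshno,pinkus} is brief for a Lipschitz activation, so we include it.

\begin{lem}\label{lem:static}
For every compact $Z\subset\R^n$, the functions $\eta\mapsto\sigma(\omega^\top\eta+b)$, with $\omega\in\R^n$ and $b\in\R$, span a dense subspace of $C(Z)$.
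\end{lem}

\begin{proof}
Let $V$ be the closed span. Let $\tau$ be the convolution of $\sigma$ with a smooth, compactly supported probability density. As $\sigma$ is a pointwise limit of such functions and is not affine, we can choose $\tau$ not affine. Being Lipschitz, $\tau$ is then not a polynomial. Riemann sums show that $\tau(\omega^\top\eta+b)\in V$. Repeated difference quotients in $\omega$, which converge uniformly on $Z$, give $\eta^\mu\tau^{(|\mu|)}(\omega^\top\eta+b)\in V$ for each multi-index $\mu$. Take $\omega=0$ and $b$ with $\tau^{(|\mu|)}(b)\ne0$. Then $V$ contains every monomial, and the Weierstrass theorem gives $V=C(Z)$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $\Q$ in \eqref{eq:Q} be contracting, with any fixed initial state $q_0=a$. For all $M,\epsilon>0$ there is a REN $\tilde\Q$, started at $\chi_0=0$, such that
\[
\|\tilde\Q(\tilde y)-\Q(\tilde y)\|_\infty\le\epsilon\quad\text{whenever }\|\tilde y\|_\infty\le M.
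\]
This REN has $B_1=0$ and $D_{11}=0$, is contracting and Lipschitz, and satisfies \eqref{eq:lmi}.
\end{thm}

\begin{proof}
Let $Y=\{y:|y|\le M\}$ and fix a point $p\notin Y$. Put $f_y=f(\cdot,y)$ for $y\in Y$, and let $f_p$ be the constant map with value $a$. Extend each input by $\tilde y_t=p$ for $t<0$, and restart the system $k$ steps before time $t$:
\[
q_t^k=f_{\tilde y_{t-1}}\circ\cdots\circ f_{\tilde y_{t-k}}(a),\qquad q_t^0=a.
\]
For $k\ge t$ this is the true state $q_t$. For $k<t$, the points $q_t^{k+1}$ and $q_t^k$ are reached from $f(a,\tilde y_{t-k-1})$ and from $a$ under the same $k$ inputs. So \eqref{eq:contr} gives, for all $k$,
\begin{equation}\label{eq:key}
|q_t^{k+1}-q_t^k|\le cr\alpha^k,\qquad r=\max_{y\in Y}|f(a,y)-a|.
\end{equation}
Summing over $k<N$ and over $k\ge N$, with $R=cr/(1-\alpha)$, yields
\[
|q_t^N-a|\le R,\qquad |q_t-q_t^N|\le R\alpha^N
\]
for all $N$, all $t$ and all admissible inputs. Since $g$ is uniformly continuous on $\{|q-a|\le R\}\times Y$, we can fix $N\ge1$ so that $g(q_t^N,\tilde y_t)$ is always within $\epsilon/2$ of the true output $g(q_t,\tilde y_t)$.

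Now $g(q_t^N,\tilde y_t)$ is one fixed function of the window
\[
\eta_t=(\tilde y_t,\dots,\tilde y_{t-N})\in Y\times(Y\cup\{p\})^N.
\]
This set is compact, and the function is continuous on it because $p$ is isolated. By Lemma~\ref{lem:static}, applied to each output coordinate, some network $D_{21}\sigma(\Omega\eta_t+b)$ approximates it within $\epsilon/2$. Store the past inputs in $\chi_t=(\tilde y_{t-1}-p,\dots,\tilde y_{t-N}-p)$. Then
\[
\chi_0=0,\qquad \chi_+=A_\chi\chi+B_2(\tilde y-p),
\]
where $A_\chi$ is the block shift and $B_2$ fills the first block. Since $\eta_t$ is affine in $(\chi_t,\tilde y_t)$, this delay line and the network form a REN with $B_1=0$, $D_{11}=0$ and error at most $\epsilon$.

The REN is contracting because $A_\chi^N=0$. It is Lipschitz because its output is a globally Lipschitz function of the last $N+1$ inputs. Finally, for $\Lambda=I$ and $P=\lambda\,\mathrm{diag}(NI,\dots,2I,I)$, the matrix in \eqref{eq:lmi} is
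$\left[\begin{smallmatrix}\lambda I&-C_1^\top\\-C_1&2I\end{smallmatrix}\right]$,
which is positive definite for large $\lambda$.
\end{proof}

\begin{remark}
The proof uses only continuity of $f,g$, and \eqref{eq:contr} for inputs in $Y$. With $g$ locally Lipschitz, it gives memory length $N=O(\log(1/\epsilon))$ for fixed $\Q$, $a$ and $M$. It also covers inputs defined on all of $\mathbb Z$, the setting of \cite{boyd}. No padding then occurs, and by \eqref{eq:key} the $q_t^k$ converge as $k\to\infty$. The limit is a bounded trajectory, the only one by \eqref{eq:contr}, and the same REN approximates its output.
\end{remark}

The corresponding statement for controllers follows.

\begin{cor}\label{cor:loop}
Let a controller \eqref{eq:K} give a contracting closed loop, and fix $\zeta_0$ and $\hat x_0$. For all $M,\epsilon>0$ there is a REN for which \eqref{eq:youla} gives a contracting and Lipschitz closed loop, and for which the two closed-loop responses satisfy $\|z^{\mathrm{REN}}-z^\K\|_\infty\le\epsilon$ whenever $|x_0|\le M$ and $\|d\|_\infty\le M$.
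\end{cor}

\begin{proof}
Represent $\K$ by the contracting system $\Q_\K$, with initial state $(\hat x_0,\zeta_0)$. By \eqref{eq:affine}, both loops have the same innovation $\tilde y$, it is uniformly bounded over the given $x_0$ and $d$, and
\[
z^{\mathrm{REN}}-z^\K=\T_1\bigl(\tilde\Q(\tilde y)-\Q_\K(\tilde y)\bigr).
\]
As $\T_1$ has finite $\ell^\infty$ gain, Theorem~\ref{thm:main} makes this difference as small as required. The state and output maps of that REN are globally Lipschitz, so Claim 1 of Proposition~\ref{prop:youla} gives the stability properties.
\end{proof}

\section{Comparison with Earlier Proofs}\label{sec:compare}

\paragraph{Proofs through Fading Memory}
The argument of \cite{wang} compares trajectories with different inputs. For this it needs a storage function for the Lipschitz bound, in addition to a Lyapunov function for contraction. It combines the two estimates over blocks of time and converts the result into a weighted-norm bound. The theorem of \cite{boyd} then supplies a finite-memory model, which is approximated by a static network. Only this last step remains in our proof. Estimate \eqref{eq:key} compares trajectories with the same input, so contraction is enough. In particular, Theorem~\ref{thm:main} covers $q_+=q/2+|\tilde y|^2$, $\tilde u=q$, which is not Lipschitz.

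\paragraph{Proofs through Truncation}
The truncation bound of \cite{miller} assumes one-step contraction and Lipschitz dependence on the input. The general result of \cite{hanson} allows overshoot. It first proves an input-perturbation inequality like \eqref{eq:fan}, deduces approximately finite memory, and then applies an approximation theorem for such maps. It assumes that $f$ is Lipschitz in the input and that all trajectories stay in a compact set, the latter being verified separately under a Demidovich condition. In our proof the compact set comes from the same series as the truncation error.

The approximation theorem of \cite{hanson} also requires a time-invariant input-output map, obtained by starting at a zero-input equilibrium. This is what permits padding with zeros. Such padding fails for general initial states: for $q_+=q/2+\tilde y$, $\tilde u=q$ and $a=1$, zero input produces the output $2^{-t}$, while the zero-padded window is constant. Padding with $p$ handles this case at no extra cost.

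\paragraph{Scope}
Hanson and Raginsky allow summable non-exponential decay and bound the network size, neither of which we pursue. As in \cite{wang}, the approximant depends on $M$ and $\epsilon$, and we do not claim that it retains the Lipschitz constant of $\Q$.

\begin{thebibliography}{99}
\bibitem{wang} R. Wang, N. H. Barbara, M. Revay, and I. R. Manchester, ``Learning over all stabilizing nonlinear controllers for a partially-observed linear system,'' arXiv:2112.04219, 2021.
\bibitem{ren} M. Revay, R. Wang, and I. R. Manchester, ``Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness,'' arXiv:2104.05942, 2021.
\bibitem{boyd} S. Boyd and L. O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Trans. Circuits Syst.}, vol. 32, no. 11, pp. 1150--1161, 1985.
\bibitem{youla} D. C. Youla, H. A. Jabr, and J. J. Bongiorno, ``Modern Wiener--Hopf design of optimal controllers, Part II: The multivariable case,'' \emph{IEEE Trans. Autom. Control}, vol. 21, no. 3, pp. 319--338, 1976.
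\bibitem{zhou} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{react} N. H. Barbara, R. Wang, A. Megretski, and I. R. Manchester, ``React to surprises: Stable-by-design neural feedback control and the Youla-REN,'' arXiv:2506.01226, 2025.
\bibitem{sandberg} I. W. Sandberg, ``Structure theorems for nonlinear systems,'' \emph{Multidimens. Syst. Signal Process.}, vol. 2, pp. 267--286, 1991.
\bibitem{esn} L. Grigoryeva and J.-P. Ortega, ``Echo state networks are universal,'' \emph{Neural Networks}, vol. 108, pp. 495--508, 2018.
\bibitem{ctrnn} A. \'Alvarez-L\'opez, J.-P. Ortega, and F. Rossmannek, ``Echo states, synchronization, and universality for continuous-time recurrent neural networks,'' arXiv:2612.30242, 2026.
\bibitem{bainier} G. Bainier, A. Chaillet, R. Sepulchre, and A. Franci, ``State-space fading memory,'' arXiv:2603.23814, 2026.
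\bibitem{miller} J. Miller and M. Hardt, ``Stable recurrent models,'' in \emph{Proc. ICLR}, 2019, arXiv:1805.10369.
\bibitem{hanson} J. Hanson and M. Raginsky, ``Universal approximation of input-output maps by temporal convolutional nets,'' in \emph{Proc. NeurIPS}, 2019, arXiv:1906.09211.
\bibitem{bishop} A. N. Bishop, ``Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks,'' arXiv:2211.08018, 2022.
\bibitem{df} P. Diaconis and D. Freedman, ``Iterated random functions,'' \emph{SIAM Review}, vol. 41, no. 1, pp. 45--76, 1999.
\bibitem{leshno} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol. 6, no. 6, pp. 861--867, 1993.
\bibitem{pinkus} A. Pinkus, ``Approximation theory of the MLP model in neural networks,'' \emph{Acta Numerica}, vol. 8, pp. 143--195, 1999.
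\end{thebibliography}

\end{document}
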